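\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Only Averaging Breaks the $1/N$ Barrier:\\ Payments, Robustness and Truthfulness in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

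\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) with heterogeneous data, a client can obtain a better model by acting as if it held different data. Payments are the standard remedy. We ask which learning algorithms they can repair. With $N$ clients whose optima lie within distance $R$ of each other, a stable algorithm already limits the gain from lying to $O(R^2/N)$, with no payments. We prove that payments can beat this rate only for weighted averaging. If an accurate protocol has gain $\eta R^2/N$ on least-squares problems, then, up to its own output noise, it is within $\eta^{\Omega(1)}R$ of minimizing a fixed weighted average of the losses. The theorem allows randomized protocols and arbitrary payments, and its constants do not depend on $N$. It holds in every dimension $d\ge2$ and for every condition number above one, and fails otherwise. It follows that protocols which tolerate a constant fraction of Byzantine clients have optimal gain $\Theta(R^2/N)$: no payment scheme improves on the unpaid trimmed mean by more than a constant factor. The same barrier holds for FedAvg with a constant local step size. Finally, we construct a mechanism that tolerates $f$ Byzantine clients with gain $O(fR^2/N^2)$. Hence payments break the barrier exactly when $f=o(N)$.
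\end{abstract}

\section{Introduction}

Federated learning \citep{mcmahan} trains one model from updates that the server cannot verify. There are two main defenses against false updates. Robust aggregation limits the damage that a minority of clients can do \citep{blanchard,yin}. Payments aim to remove the reason for lying. A deployed system may contain both faulty and self-interested clients, so one would like to have both defenses at once.

\citet{chakarov} showed that data heterogeneity alone gives clients a reason to lie. They charge each client for the squared norm of its updates. For FedSGD, they bound the gain from amplifying gradients or adding noise by a quantity proportional to $1/N$, with a prefactor that shrinks as the charge grows. Their experiments suggest that the charge also works with median aggregation and with FedAvg. This raises a general question: \emph{which learning algorithms can payments make approximately truthful, once a client may also pretend to hold different data?}

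The relevant scale is $1/N$. Suppose that the clients' optima are within distance $R$ of each other, and that one client can move the model by only $O(R/N)$. Then its whole influence is worth $O(R^2/N)$. A guarantee of this order therefore needs no payments, and it leaves room for a lie to earn a constant fraction of what is at stake. Payments achieve something only if they make the gain $o(R^2/N)$. We show that this forces the algorithm to be a weighted average.

\subsection{Main contributions}

\begin{itemize}[noitemsep,topsep=0pt]
\item We prove that every accurate protocol with gain much smaller than $R^2/N$ is close to weighted averaging (Theorem~\ref{thm:main}). The bound is polynomial and uniform in $N$. The protocol may be randomized, discontinuous and asymmetric. Its payments may be arbitrarily large and need not balance. Truthfulness is required only on least-squares losses of bounded heterogeneity.
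\item We determine when payments help a Byzantine-robust protocol (Theorem~\ref{thm:robust}). With $f$ faulty clients, the optimal gain lies between $(f/N)^{O(1)}R^2/N$ and $(f/N)R^2/N$, up to constants. It is $\Theta(R^2/N)$ when $f/N$ is constant, and it is $o(R^2/N)$ exactly when $f=o(N)$.
\item We show that the optimal gain for FedAvg with a constant local step size, over all payment rules, is $\Theta(R^2/N)$ (Corollary~\ref{cor:fedavg}).
\end{itemize}
The exponents in the polynomial bounds are not optimized. In particular, we do not determine the exact power of $f/N$ when $f=o(N)$.

\subsection{Related work}

\paragraph{Incentives in Federated Learning.}
\citet{dorner}, \citet{chakarov} and \citet{chenwang} design payments against specified families of gradient manipulations, built from added noise and amplification. Our lower bounds are consistent with their results, because we let a client imitate another data distribution. \citet{zhang} compute approximate VCG payments for federated risk minimization. These papers analyze particular mechanisms, whereas our lower bounds cover all of them.

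\paragraph{Robustness and Strategyproofness.}
Our notion of robustness is modeled on the guarantees of \citet{farhadkhani}, \citet{karimireddy} and \citet{allouah}, in which the error scales with the heterogeneity of the honest clients. Without money, medians are strategyproof on a line \citep{moulin}, and \citet{jia} characterizes coordinate-wise quantile rules for Euclidean preferences. \citet{elmhamdi} quantify the manipulability of the geometric median, also under anisotropic preferences. To our knowledge, no earlier lower bound applies to all robust rules with payments.

\paragraph{Characterizations of Truthful Mechanisms.}
\citet{roberts} proved that deterministic, exactly truthful rules with unrestricted valuations and at least three outcomes are affine maximizers. \citet{carbajal} extend this to rich spaces of continuous valuations. Randomized rules are much less understood; see \citet{nath}. An exact characterization does not say how the gain of other rules scales with $N$, which is our question. Quantitative results of this kind exist for voting without money \citep{mossel}, where \citet{birrell} also identify $1/N$ as the critical scale.

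Our proof uses the convex view of truthfulness \citep{rochet} and the cross-derivative method of \citet{laffont}. It leads to an approximate form of the ultrahyperbolic equation of \citet{john}. Its last step is a theorem of \citet{kalton} on nearly additive set functions.

\section{Preliminaries}

\subsection{FL setup and learning rules}

\paragraph{Learning setup.}
There are $N\ge2$ clients and a model $\theta\in\RR^d$. We assume $d\ge2$ and $0<m<H$. Up to an irrelevant additive constant, client $i$ has the least-squares loss
\[
F_i(\theta)=\tfrac12(\theta-\mu_i)^\top Q_i(\theta-\mu_i),\qquad mI\preceq Q_i\preceq HI .
\]
Both the optimum $\mu_i$ and the Hessian $Q_i$ are private. These losses are $m$-strongly convex and $H$-smooth, so our lower bounds also apply to that larger class. If all Hessians equal the same multiple of $I$, the task is mean estimation.

\paragraph{Learning rules.}
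A \emph{rule} assigns to each profile $F=(F_1,\dots,F_N)$ a random model $\hat\theta(F)$ with a finite second moment. Its law depends measurably on $F$. For a random vector $Y$ we write $\norm{Y}_{L^2}=(\EE\norm{Y}^2)^{1/2}$.

\subsection{Heterogeneity and robustness assumptions}

\begin{assumption}[Bounded heterogeneity]
Fix $0<R\le D\le\infty$ with $R$ finite. A profile is \emph{admissible} if $\norm{\mu_i-\mu_j}\le R$ and $\norm{\mu_i}\le D$ for all $i,j$. Rules need only be defined on admissible profiles.
\end{assumption}

\begin{definition}[Accuracy and robustness]\label{def:robust}
A rule is \emph{$(f,\Lambda,\delta)$-robust} if
\[
\norm{\hat\theta(F)-x}_{L^2}\le\Lambda\max_{i\in S}\norm{\mu_i-x}+\delta
\]
for every admissible $F$, every set $S$ of at least $N-f$ clients, and every $x\in\RR^d$. It is \emph{$(\Lambda,\delta)$-accurate} if this holds with $f=0$.
\end{definition}

Accuracy only asks that the model be close to the clients' optima when these are close to each other. The term $\delta$ allows for optimization and sampling error. Robustness asks for the same after discarding any $f$ clients. The error must scale with the actual spread of the remaining clients, and not merely with the a priori bound $R$.

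\section{Motivating examples}

\subsection{Examples with the mean and the trimmed mean}

\begin{example}[Averaging has zero gain]\label{ex:groves}
Let $\hat\theta$ minimize $\sum_jw_jF_j$ for a fixed probability vector $w$. If $w_i>0$, charge client $i$ the amount $w_i^{-1}\sum_{j\ne i}w_jF_j(\hat\theta)$, following \citet{groves}. Its loss plus its payment is proportional to the server's objective, so the truth is optimal. A client with $w_i=0$ has no influence and pays nothing.
\end{example}

\begin{example}[The rate $R^2/N$ is free]\label{ex:trim}
Let $f\le N/3$. In each coordinate, discard the $f$ largest and $f$ smallest entries of $\mu_1,\dots,\mu_N$ and average the rest. Each output coordinate lies in the range spanned by any $N-f$ clients, so this rule is $(f,\sqrt d,0)$-robust. One admissible change of report moves the output by at most $2R/(N-2f)\le6R/N$. The gain without payments is therefore $O(\sqrt d\,HR^2/N)$.
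\end{example}

\subsection{Example with median-based gradient descent}

\begin{example}[No payment repairs the median]\label{ex:median}
Let $d=2$, and take
\[
F_1=\tfrac12\norm{\theta-\mu}^2,\qquad
F_2=\tfrac12\norm{\theta}^2-\tfrac12\theta_1\theta_2+3\theta_1,\qquad
F_3=\tfrac12\norm{\theta-(3,-3)}^2 .
\]
Aggregate gradients by the coordinate-wise median, with step size one. One step sends $\theta$ to the median of $\mu$, $(\theta_2/2-3,\theta_1/2)$ and $(3,-3)$. This is a contraction in the maximum norm. Its fixed point is $(0,0)$ for $\mu=(0,10)$, and it is $(2,1)$ for $\mu=(2,2)$.

The first type of client 1 lowers its loss by $7.5$ if it imitates the second. The second type raises its loss by only $3.5$ if it imitates the first. Payments cancel when the two gains are added. Under any payments, one of the two types therefore gains at least $2$.
\end{example}

This example exploits the fixed coordinate axes. A better algorithm might adapt its axes to the reported curvature, smooth its output, or randomize. Our lower bounds cover all of these options.

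\section{Game-theoretic framework}

\paragraph{Utilities.}
Client $i$ makes a payment whose expectation $p_i(F)\in\RR$ depends on the reported profile. Its utility is minus the sum of its expected loss and this payment.

\begin{definition}[$\eps$-truthfulness]
A rule with payments is \emph{$\eps$-truthful}, or has \emph{gain} at most $\eps$, if
\[
\EE F_i(\hat\theta(F))+p_i(F)\le\EE F_i(\hat\theta(F'))+p_i(F')+\eps
\]
whenever $F$ and $F'$ are admissible and differ only in the loss of client $i$.
\end{definition}

\paragraph{Action space.}
This definition covers interactive protocols. Fix a data distribution for each loss. Honest execution of a protocol then defines a rule and expected payments. A client with loss $F_i$ can simulate an honest client with loss $F_i'$. So if honest play is an $\eps$-equilibrium at every admissible profile, in any action space that contains these simulations, the induced rule is $\eps$-truthful. As in \citet{chakarov}, expectations are over data sampling and the protocol's randomness. There is no prior over the losses.

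\section{Theoretical results}

\subsection{Small gain forces averaging}

\begin{theorem}[The $1/N$ barrier]\label{thm:main}
Fix $d\ge2$, $\Lambda\ge1$ and $0<m<q<m'\le H$. There are $\beta\in(0,1]$, depending only on $d$, and $C$, depending only on these fixed parameters, such that the following holds for every $N$. Suppose that a rule is $(\Lambda,\delta)$-accurate and is $\eps$-truthful under some payments. Let $\eta\in(0,1]$ satisfy
\[
\frac{N\eps}{HR^2}+\frac{\delta}{R}+\frac RD\le\eta .
\]
Then there is a probability vector $w$, independent of the profile, with the following properties.
\begin{enumerate}[nolistsep]
\item If $Q_i=qI$ and $\norm{\mu_i}\le R/20$ for all $i$, then
\[
\Big\lVert\EE\hat\theta(F)-\sum_iw_i\mu_i\Big\rVert\le C\eta^\beta R .
\]
\item If $m'I\preceq Q_i\preceq HI$ and $\norm{\mu_i}\le(m/H)^2R/60$ for all $i$, then
\[
\Big\lVert\hat\theta(F)-\argmin_\theta\sum_iw_iF_i(\theta)\Big\rVert_{L^2}\le C(\eta^\beta R+\sigma_{\rm out}).
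\]
Here $\sigma_{\rm out}$ is the supremum of $\norm{\hat\theta-\EE\hat\theta}_{L^2}$ over the profiles in part 1.
\end{enumerate}
\end{theorem}

For deterministic rules, $\sigma_{\rm out}=0$. The term is needed in general, since returning the optimum of a random client is exactly truthful. Part 1 has no such term, so it also constrains very noisy rules.

The main difficulty is to keep the constants independent of $N$. Truthfulness says that the response of the model to one client is nearly a symmetric positive semidefinite matrix. We bound the error in this statement in terms of that client's own influence. The influences of all clients add up to a bounded quantity, so the errors can be summed. We then show that, when curvature is private, these symmetry relations leave no room for a nonlinear response.

\subsection{Robustness and truthfulness}

\begin{theorem}[The price of robustness]\label{thm:robust}
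Let $1\le f\le N/3$.
\begin{enumerate}[nolistsep]
\item There are an absolute constant $A$ and a constant $c_0=c_0(m,H,\Lambda)>0$ with the following property. If a rule is $(f,\Lambda,\delta)$-robust with $\delta\le c_0(f/N)^AR$, and it is $\eps$-truthful under some payments, then
\[
\eps\ge c_0\Big(\frac fN\Big)^{A}\frac{HR^2}{N}.
\]
\item There are constants $\Lambda_0$ and $C$, depending only on $d,m,H$, and a deterministic $(f,\Lambda_0,0)$-robust rule with payments whose gain is at most
\[
C\,\frac fN\cdot\frac{HR^2}{N}.
\]
\end{enumerate}
\end{theorem}

When $f/N$ is constant, part 1 matches Example~\ref{ex:trim}, which uses no payments. For small $f/N$, the mechanism in part 2 trims gradients after whitening them by the average Hessian. Its payment is a squared gradient norm, as in \citet{chakarov}, but the gradient is whitened and clipped and the coefficient is fixed by the rule. This payment is not budget-balanced.

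\paragraph{Discussion.}
Both structural assumptions are necessary. If $d=1$, the median of the optima is robust and exactly truthful without payments. If $m=H$, the same holds for their coordinate-wise median. A second dimension and an arbitrarily small uncertainty about curvature change the optimal gain from zero to order $R^2/N$.

\subsection{Local steps and more general losses}

Consider FedAvg with exact gradients, $K\ge2$ local steps and step size $0<\gamma\le1/H$. Put $\pi(x)=1-(1-\gamma x)^K$. One round sends $\theta$ to $\theta-\frac1N\sum_i\pi(Q_i)(\theta-\mu_i)$. The iterates therefore converge to
\begin{equation}\label{eq:fedavg}
\hat\theta=\Big(\sum_i\pi(Q_i)\Big)^{-1}\sum_i\pi(Q_i)\mu_i ,
\end{equation}
as in \citet{pathak}.

\begin{corollary}[FedAvg]\label{cor:fedavg}
Fix $d,m,H,K,\gamma$. The rule \eqref{eq:fedavg} has gain $\Omega(R^2/N)$ under every payment rule. It has gain $O(R^2/N)$ without payments.
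\end{corollary}

\begin{claim}[General losses]\label{cl:general}
Suppose that the rule in Theorem~\ref{thm:main} is defined and $\eps$-truthful on all profiles of $m$-strongly convex, $H$-smooth losses whose minimizers $\mu_i$ satisfy the admissibility bounds. Then part 2 also holds for $m'$-strongly convex, $H$-smooth losses, with $C$ depending in addition on the number of distinct losses in the profile.
\end{claim}

\section{Conclusion}

Payments can remove the incentive to lie under weighted averaging. For an accurate algorithm that stays away from weighted averaging, they cannot reduce the gain below order $R^2/N$. This includes every algorithm that tolerates a constant fraction of Byzantine clients in the sense of Definition~\ref{def:robust}. Two questions remain open: the exact power of $f/N$ in Theorem~\ref{thm:robust}, and whether Claim~\ref{cl:general} holds uniformly in the number of distinct losses.

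\appendix

\section*{Summary of supplementary materials}
\begin{itemize}[noitemsep,topsep=0pt]
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Claim~\ref{cl:general}.
\item Appendix~\ref{app:robust} proves Theorem~\ref{thm:robust}.
\item Appendix~\ref{app:fedavg} proves Corollary~\ref{cor:fedavg}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has the following steps.
\begin{itemize}[noitemsep,topsep=0pt]
\item Claims~\ref{cl:mono}--\ref{cl:smooth} turn the individual incentive constraints into estimates that are uniform in $N$.
\item Claim~\ref{cl:plane} shows that if the optima lie in a hyperplane, then the model nearly does too.
\item Claim~\ref{cl:translate} shows that translating all optima nearly translates the expected model.
\item Claim~\ref{cl:project} shows that each component of the expected model nearly depends only on the same component of the optima. This gives approximate additivity, and then the weights.
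\end{itemize}

\subsection{Conventions and a result from the literature}

Constants $C$ and $O(\cdot)$ may depend on the fixed parameters, but never on $N$. We may assume that $\eta$ is below a small constant, since otherwise the theorem follows from accuracy. Rescale so that $q=1$ and $R=20$. Choose $\rho=C\eta^{1/7}$ so that
\[
N\eps\le\rho^7,\qquad\delta\le\rho,\qquad D\ge\rho^{-7}.
\]
Let $L$ be the largest power of two with $\rho\le L^{-k_0}$. Here $k_0=k_0(d)$ is a sufficiently large integer.

Let $V$ be the space of polynomials in $\theta$ of degree at most two with no constant term, with the Euclidean norm on coefficients. We identify $v\in\RR^d$ with the polynomial $\inner{v}{\cdot}$. Up to constants, write $F_i=\frac12\norm\theta^2-t_i$ with $t_i\in V$. For a profile $t\in V^N$, set
\[
M_t(\phi)=\EE\phi(\hat\theta),\qquad X(t)=\EE\hat\theta,\qquad X_c=\inner cX .
\]
For $\phi\in V$ and $s\in\RR^N$, the profile $t+s\phi$ has entries $t_i+s_i\phi$. We write $t+\phi$ for $t+\one\phi$. A profile $u\in(\RR^d)^N$ is the mean estimation problem with $\mu_i=u_i$, and we put $|u|=\max_i\norm{u_i}$.

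Every profile used for part 1 has Hessians close to $I$. Its optima lie within distance $8$ of a common point $v$ with $\norm v\le3\rho^{-2}$. All these profiles are admissible. We write $B\ge1$ for a bound on the norm of $M_t$ over the profiles under consideration. By accuracy, we can take $B=C$ when $\norm v\le C$, and $B=CL^2$ when $\norm v\le2L$. Accuracy and truthfulness do not depend on the choice of origin. So an estimate proved near the origin with $B=C$ also holds, after recentering, near each such $v$.

Finally, $j_\omega$ denotes a fixed smooth probability density on $\RR$ or $\RR^d$, rescaled to be supported in the ball of radius $\omega$.

\begin{lemma}[\citealp{kalton}]\label{lem:kr}
Let $g$ be a real function on the subsets of a finite set, with $g(\emptyset)=0$. Suppose that $|g(S\cup T)-g(S)-g(T)|\le\lambda$ for all disjoint $S,T$. Then there are real numbers $w_i$ with $|g(S)-\sum_{i\in S}w_i|\le45\lambda$ for all $S$.
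\end{lemma}

\subsection{Estimates that are uniform in the number of clients}

\begin{claim}[Monotonicity]\label{cl:mono}
Let $e\in V^N$ satisfy $\max_i\norm{e_i}\le\omega$, where $\rho\le\omega\le1$. The following hold whenever the profiles in the proof are admissible.
\begin{enumerate}[label=(\alph*),nolistsep]
\item If each $s_i$ is either $0$ or at least $k>0$, then $M_{t+s\psi}(\psi)\ge M_t(\psi)-2N\eps/k$.
\item For $\chi\in V$ and $\tau>0$, we have $M_{t+e+\tau\chi}(\chi)\ge M_t(\chi)-CB\omega/\tau$.
\item $\int_{\norm v\le1}\norm{X(t+e+v)-X(t+v)}\,dv\le CB\sqrt\omega$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Suppose that $t$ and $t'$ differ only for client $i$. Adding the two truthfulness inequalities gives $(M_{t'}-M_t)(t_i'-t_i)\ge-2\eps$. Move the clients one at a time, divide each inequality by $s_i$, and sum.

(b) Let $\phi_1,\dots,\phi_n$ be an orthonormal basis of $V$, and write $e_i=\sum_le_{il}\phi_l$. Then
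\[
e_i+\tau\chi=\sum_{l,\pm}\Big(\frac12\pm\frac{e_{il}}{4\omega}\Big)\Big(\frac\tau n\chi\pm2\omega\phi_l\Big).
\]
All scalar coefficients are at least $1/4$. Apply (a) in these $2n$ directions in turn. At each stage, $\frac\tau nM(\chi)$ decreases by at most $8N\eps+4B\omega$.

(c) Take a unit vector $c$ and $\tau=\sqrt\omega$. By (b), both $X_c(t+e+v)$ and $X_c(t+v)$ lie between $X_c(t+v-\tau c)-CB\tau$ and $X_c(t+v+\tau c)+CB\tau$. The difference of these bounds has integral $O(B\tau)$, because two unit balls at distance $2\tau$ differ by a set of volume $O(\tau)$. Sum over the coordinate vectors $c$.
\end{proof}

Let $\mathcal P$ be the cone of symmetric positive semidefinite matrices. Let $\kappa$ be the probability density on $\RR^n$ proportional to $(1-\norm z^2)_+^2$.

\begin{claim}[Approximate subgradients]\label{cl:subgrad}
Let $U$ be convex and Lipschitz on the open unit ball of $\RR^n$. Let $G$ be bounded and measurable, with $U(z')\ge U(z)+\inner{G(z)}{z'-z}-\eps$ for all $z,z'$. Put $J=-\int\nabla\kappa\,G^\top$. Then, for all sufficiently small $\lambda>0$,
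\[
\dist(J,\mathcal P)\le C_1\lambda\tr J+C_2\eps/\lambda .
\]
The constants and the threshold for $\lambda$ depend only on $n$.
\end{claim}

\begin{proof}
The matrix $P=-\int\nabla\kappa\,\nabla U^\top=\int\kappa\,d(\nabla^2U)$ belongs to $\mathcal P$. Put $\Delta(z)=1-\norm z$, so that $\norm{\nabla\kappa}\le C\Delta$ and $\Delta^2\le C\kappa$.

Fix a line in the $l$th coordinate direction, and let the measure $\nu$ be the second derivative of $U$ on it. Let $I_z$ be the interval of radius $\lambda\Delta(z)$ around $z$ on this line, where $\lambda\le1/2$. The hypothesis at the two endpoints of $I_z$ gives, almost everywhere,
\[
|G_l(z)-\partial_lU(z)|\le\nu(I_z)+\frac{\eps}{\lambda\Delta(z)} .
\]
If $z'\in I_z$, then $\Delta(z)\le2\Delta(z')$ and $\norm{z-z'}\le2\lambda\Delta(z')$. Fubini's theorem on the line gives
\[
\int\Delta(z)\,\nu(I_z)\,dz\le8\lambda\int\Delta^2\,d\nu .
\]
Integrating over the lines and summing over $l$ yields $\norm{J-P}\le C(\lambda\tr P+\eps/\lambda)$. For small $\lambda$, this implies $\tr P\le2\tr J+C\eps/\lambda$. Substituting the second bound into the first proves the claim.
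\end{proof}

We now smooth the rule. Let $\mathcal W$ be either $V$ or its subspace $\RR^d$. Let $\mathcal S\subset[-6,6]^N$ contain $\one$ and have at most $d$ elements. Take independent random vectors $Z_0,Z_1,\dots,Z_N$ and $(Z_s)_{s\in\mathcal S}$, each with density $\kappa$ on $\mathcal W$. Define
\[
\widetilde M_t=\EE M_{(t_i+\rho Z_i+\rho Z_0)_{i\le N}},\qquad
\overline M_t=\EE\widetilde M_{t+\rho\sum_{s\in\mathcal S}sZ_s}.
\]
Each report is perturbed by $O(\rho)$. Both functions are $C^2$, since $\kappa$ has bounded weak second derivatives. We write $\overline X$ for the correspondingly smoothed mean. Let $\partial_{i,\phi}$ be the derivative in $t_i$ along $\phi$, and let $\partial_{s,\phi}=\sum_is_i\partial_{i,\phi}$.

\begin{claim}[Collective symmetry]\label{cl:smooth}
Let $J^i(\phi,\psi)=\partial_{i,\phi}\overline M(\psi)$ for $\phi,\psi\in\mathcal W$, and let $P^i$ be the projection of $J^i$ onto $\mathcal P$. Then
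\begin{equation}\label{eq:psd}
\sum_i\norm{J^i-P^i}\le CB\rho^2 .
\end{equation}
For $s\in\mathcal S$ and unit vectors $\phi,\psi,\chi\in\mathcal W$, we also have $|\partial_{s,\phi}\overline M(\chi)|\le CB/\rho$ and
\begin{equation}\label{eq:john}
\partial_{s,\phi}\partial_{\one,\psi}\overline M(\chi)=\partial_{s,\psi}\partial_{\one,\phi}\overline M(\chi)+O(B\rho).
\end{equation}
\end{claim}

\begin{proof}
Fix the other reports, and restrict client $i$ to the types and reports $t_i+\rho z$ with $z\in\mathcal W$ and $\norm z<1$. Let $U(z)$ be the supremum of its utility over these reports when its type is $t_i+\rho z$. This is a supremum of affine functions with bounded slopes. Truthfulness says that $G(z)=\rho M_{(t_i+\rho z,t_{-i})}|_{\mathcal W}$ satisfies the hypothesis of Claim~\ref{cl:subgrad}. The matrix in that claim is $\rho^2$ times the Jacobian in $t_i$ of the average of $M$ over $Z_i$.

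Distance to $\mathcal P$ is convex, so the bound survives averaging over the other variables. The Jacobians $\widetilde J^i$ of $\widetilde M$ therefore satisfy
\[
\sum_i\dist(\widetilde J^i,\mathcal P)\le C_1\lambda\sum_i\tr\widetilde J^i+\frac{C_2N\eps}{\lambda\rho^2}.
\]
The sum of the traces is the divergence of $\widetilde M$ under a \emph{common} shift of all reports. Differentiating the density of $Z_0$ bounds it by $CB/\rho$. With $\lambda=\rho^3$, the right side is at most $CB\rho^2$. One more averaging gives \eqref{eq:psd}.

In particular, $\partial_{s,\phi}\widetilde M(\psi)-\partial_{s,\psi}\widetilde M(\phi)=O(B\rho^2)$. After averaging over the $Z_s$, a derivative in a direction $s'\chi$ with $s'\in\mathcal S$ can be moved onto the density of $Z_{s'}$, at the cost of a factor $C/\rho$. This proves the bound on first derivatives. It also shows that each step in
\[
\partial_{s,\phi}\partial_{\one,\psi}\overline M(\chi)\approx
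\partial_{s,\chi}\partial_{\one,\psi}\overline M(\phi)\approx
\partial_{s,\chi}\partial_{\one,\phi}\overline M(\psi)\approx
\partial_{s,\psi}\partial_{\one,\phi}\overline M(\chi)
\]
has error $O(B\rho)$.
\end{proof}

\subsection{Mean estimation}

Fix a smooth cutoff $0\le\zeta\le1$ on $\RR^d$ that equals one on the unit ball and vanishes outside the ball of radius two. Define
\[
x(u,v)=\zeta(\rho^2v)\big(X(u+v)-v\big),\qquad
\norm g_*=\sup_y\int_{\norm{v-y}\le1}|g(v)|\,dv ,
\]
and put $x_c=\inner cx$. By accuracy, $x(u,\cdot)$ is bounded by $C$ when $|u|\le6$. We write $\nabla_a$ for the derivative in $v$ along $a$.

\begin{claim}[Hyperplanes are preserved]\label{cl:plane}
Let $c$ be a unit vector. If $|u|\le6$ and $\inner c{u_i}=0$ for all $i$, then $\norm{x_c(u,\cdot)}_*\le C\rho^{1/4}$.
\end{claim}

\begin{proof}
Let $\chi(\theta)=\inner c\theta^2$. Let $a$ range over an orthonormal basis of $c^\perp$, and put $s^a_i=\inner a{u_i}$. Smooth with $\mathcal W=V$ and $\mathcal S=\{\one\}\cup\{s^a\}_a$. Consider the profiles
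\[
t=\tau u+v+r\chi,\qquad\tau\in[0,1],\quad v\in c^\perp,\quad\norm v\le9,\quad r\in[r_0,2r_0],
\]
where the constant $r_0>0$ is small enough for the Hessians to remain admissible. Put
\[
h=\overline M_t(\chi),\qquad b_i=J^i(\chi,\chi),\qquad b=\sum_ib_i=\partial_rh .
\]
At $\tau=0$, all perturbed optima are within $O(\rho)$ of $v$. Accuracy gives $h=O(\rho^2)$ there.

We first show that $b$ stays small as $\tau$ grows. Since $\partial_\tau=\sum_a\partial_{s^a,a}$, equation \eqref{eq:john} gives the conservation law
\[
\partial_\tau b=\sum_i\inner{u_i}{\nabla_vb_i}+O(\rho).
\]
Let $\Omega_\tau(v,r)=k(\norm v+6\tau)j(r)$. Here $k$ is smooth and nonincreasing, equals one on $[0,8]$ and vanishes beyond $9$. The function $j$ is a smooth probability density supported in $(r_0,2r_0)$. Since $\norm{u_i}\le6$, the functions $\partial_\tau\Omega_\tau-\inner{u_i}{\nabla_v\Omega_\tau}$ are bounded and nonpositive. By \eqref{eq:psd}, the negative parts of the $b_i$ sum to $O(\rho^2)$. Integration by parts in $v$ gives
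\[
\frac d{d\tau}\int b\,\Omega_\tau=\sum_i\int b_i\big(\partial_\tau\Omega_\tau-\inner{u_i}{\nabla_v\Omega_\tau}\big)+O(\rho)\le C\rho .
\]
At $\tau=0$ the integral equals $-\int h\,\partial_r\Omega_0=O(\rho^2)$. Put $\Omega(v,r)=\zeta(v)j(r)$, so that $\Omega\le\Omega_\tau$. For every $\tau$ we obtain
\begin{equation}\label{eq:smallb}
\int\sum_iP^i(\chi,\chi)\,\Omega\le C\rho .
\end{equation}

Next, $\partial_\tau h=\sum_iP^i(u_i,\chi)+O(\rho^2)$, and
\[
\sum_iP^i(u_i,u_i)\le36\sum_{i,a}P^i(a,a)=36\sum_a\nabla_a\overline X_a+O(\rho^2).
\]
The last expression has integral $O(1)$ against $\Omega$, by integration by parts. Cauchy--Schwarz and \eqref{eq:smallb} give $|\frac d{d\tau}\int h\,\Omega|\le C\sqrt\rho$. Hence $\int h\,\Omega\le C\sqrt\rho$ at $\tau=1$.

At $\tau=1$, Claim~\ref{cl:mono}(b) gives $X_c(u+v)^2\le M_{u+v}(\chi)\le h+C\rho$. So $|X_c(u+v)|$ has integral $O(\rho^{1/4})$ over the unit ball of $c^\perp$. Recenter this estimate and integrate over parallel hyperplanes to finish the proof.
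\end{proof}

\begin{claim}[Translations are preserved]\label{cl:translate}
If $|u|\le2$ and $\norm v\le L$, then $\norm{X(u+v)-v-X(u)}\le C/L$.
\end{claim}

\begin{proof}
For a function $\Phi$ on $\RR^d$, write $\Phi_\ell=\ell^{-d}\Phi(\cdot/\ell)$.

\emph{Step 1: one cone of frequencies.} Let $a\perp c$ be unit vectors, and write $\xi_a=\inner\xi a$ and $\xi_c=\inner\xi c$. Fix a Schwartz function $\Phi$ whose Fourier transform has compact support in the open cone $\{|\xi_c|<|\xi_a|\}$. We show that
\begin{equation}\label{eq:cone}
\sup_v|(\Phi_\ell*x_c(u,\cdot))(v)|\le CL^{-3}\qquad\text{for }L^{-4}\le\ell\le L^4 .
\end{equation}
Put $s_i=\inner c{u_i}$ and $u^{\sigma,\tau}=u+s(\sigma a+(\tau-1)c)$, for $|\sigma|\le2$ and $0\le\tau\le1$. Then $|u^{\sigma,\tau}|\le6$ and $u^{0,1}=u$. The profile $u^{\sigma,0}$ lies in $c^\perp$.

Smooth with $\mathcal W=\RR^d$ and $\mathcal S=\{\one,s\}$. This smoothing commutes with recentering, so we may use $B=C$ throughout. Let
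\[
y(\sigma,\tau,v)=\zeta(\rho^2v)\big(\overline X_c(u^{\sigma,\tau}+v)-\inner cv\big).
\]
Claim~\ref{cl:smooth} gives, uniformly in $v$,
\begin{equation}\label{eq:pde}
\partial_\tau\nabla_ay-\partial_\sigma\nabla_cy=O(\rho).
\end{equation}
Here the derivative of the cutoff contributes $O(\rho^2)\cdot O(1/\rho)$. Let $\rho\le\omega\le1/2$. Claims~\ref{cl:mono}(c) and~\ref{cl:plane} give
\begin{equation}\label{eq:ends}
\norm{y(\sigma,0,\cdot)}_*\le C\rho^{1/4}\quad(|\sigma|\le2),\qquad
\norm{y(\sigma,1,\cdot)-x_c(u,\cdot)}_*\le C\sqrt\omega\quad(|\sigma|\le\omega).
\end{equation}

Define Schwartz functions $\Theta_{\sigma,\tau}$ by
\[
\widehat\Theta_{\sigma,\tau}(\xi)=\frac{\widehat\Phi(\ell\xi)}{\mathrm i\,\xi_a}\;
j_\omega\Big(\sigma+(\tau-1)\frac{\xi_c}{\xi_a}\Big).
\]
They vanish for $|\sigma|\ge2$. They satisfy $\partial_\tau\nabla_a\Theta=\partial_\sigma\nabla_c\Theta$ and $\nabla_a\Theta_{\sigma,1}=j_\omega(\sigma)\Phi_\ell$. Put $I(\tau)=\int\nabla_a\Theta_{\sigma,\tau}*y(\sigma,\tau,\cdot)\,d\sigma$. Integration by parts in $\sigma$ gives
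\[
I'(\tau)=\int\Theta_{\sigma,\tau}*(\partial_\tau\nabla_ay-\partial_\sigma\nabla_cy)\,d\sigma .
\]
For any kernel $\Psi$ we have $|\Psi*g|\le C\norm g_*\sup_v(1+\norm v)^{d+1}|\Psi(v)|$. For $\Phi_\ell$, this weighted supremum is at most $CL^{k_1}$, with $k_1=k_1(d)$. For $\Theta_{\sigma,\tau}$ and $\nabla_a\Theta_{\sigma,\tau}$ it is at most $C(L/\omega)^{k_1}$. To see this, differentiate their Fourier transforms up to $d+1$ times, and note that $|\xi_a|$ and $\norm\xi$ are both of order $1/\ell$ on the support.

Now \eqref{eq:pde} bounds $I'$, and \eqref{eq:ends} controls $I(0)$ and $I(1)$. Together they give
\[
|\Phi_\ell*x_c(u,\cdot)|\le CL^{k_1}\sqrt\omega+C(L/\omega)^{k_1}\rho^{1/4}.
\]
Take $\omega=L^{-2k_1-6}$. For $k_0$ large enough, this proves \eqref{eq:cone}.

\emph{Step 2: all intermediate frequencies.} Fix $\xi\ne0$. Since $d\ge2$, the unit vectors $c$ with $|\xi_c|<\norm\xi/\sqrt2$ span $\RR^d$. For each such $c$, the vector $\xi$ lies in the cone of Step 1 for a suitable $a\perp c$.

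Let $\Gamma$ be a real Schwartz function whose Fourier transform is compactly supported and equals one near zero. The transform of $\Gamma-\Gamma_2$ is supported in an annulus. A partition of unity splits it into finitely many pieces, each supported in $d$ cones with linearly independent vectors $c$. Apply \eqref{eq:cone} to these pieces and sum over the dyadic scales. We obtain
\[
\sup_v\norm{((\Gamma_{L^{-4}}-\Gamma_{L^4})*x(u,\cdot))(v)}\le CL^{-2}.
\]

\emph{Step 3: pointwise values.} The function $z=\Gamma_{L^4}*x(u,\cdot)$ is $CL^{-4}$-Lipschitz. Also, $j_{L^{-2}}$ and $j_{L^{-2}}*\Gamma_{L^{-4}}$ differ by $O(L^{-2})$ in $L^1$. Hence $j_{L^{-2}}*x(u,\cdot)=z+O(L^{-2})$.

Let $\norm v\le L$, and let $c$ be any unit vector. Recenter at $v$ and apply Claim~\ref{cl:mono}(b) with $\chi=c$, $\tau=1/L$, and a common perturbation of norm at most $L^{-2}$. Averaging over this perturbation gives
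\[
x_c(u,v)\le(j_{L^{-2}}*x_c(u,\cdot))(v+c/L)+C/L\le\inner c{z(v)}+C/L .
\]
Thus $\norm{x(u,v)-z(v)}\le C/L$. Compare this with the case $v=0$, using the Lipschitz bound on $z$.
\end{proof}

\begin{claim}[Components are independent]\label{cl:project}
Let $a\perp c$ be unit vectors, and let $s\in\RR^N$. If $|u|\le2$ and $|u+sa|\le2$, then $|X_c(u+sa)-X_c(u)|\le CL^{-1/3}$.
\end{claim}

\begin{proof}
Smooth with $\mathcal W=V$ and $\mathcal S=\{\one,s\}$, and put $\omega=L^{-2/3}$. Consider the profiles $t=u+s(\sigma a+\tau c)+v$, where $0\le\sigma\le1$, $|\tau|\le\omega$ and $\norm v\le L$. Define
\[
\chi_v(\theta)=\tfrac12\inner c{\theta-v}^2,\qquad Y=\overline M_t(\chi_v),\qquad y=\overline X_c(t)-\inner cv .
\]
Accuracy gives $Y=O(1)$. Since $\chi_v$ also depends on $v$, the chain rule gives
\[
(\partial_{\one,c}\overline M)(\chi_v)=\nabla_cY+y,\qquad(\partial_{\one,a}\overline M)(\chi_v)=\nabla_aY .
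\]
Here $B=O(L^2)$, and the nonconstant part of $\chi_v$ has norm $O(L)$. So \eqref{eq:john} reads
\[
\partial_\sigma y=\partial_\tau\nabla_aY-\partial_\sigma\nabla_cY+O(L^3\rho).
\]
Integrate over $\sigma\in[0,1]$ and against $j_\omega(\tau)j_L(v)$. After integration by parts in $\tau$ and $v$, the right side is $O(1/(L\omega)+L^3\rho)$.

The left side is the difference between the averages of $y$ at $\sigma=1$ and at $\sigma=0$. Each of these averages equals $X_c(u+\sigma sa)$ up to three errors:
\begin{itemize}[noitemsep,topsep=0pt]
\item removing the smoothing costs $O(L^2\sqrt\rho)$, by Claim~\ref{cl:mono}(c);
\item setting $\tau=0$ costs $O(\sqrt\omega)$, by the same claim after recentering;
\item setting $v=0$ costs $O(1/L)$, by Claim~\ref{cl:translate}.
\end{itemize}
All of these terms are $O(L^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Write $\approx$ for equality up to $O(L^{-1/3})$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put $g_l(s)=X_{\mathbf e_l}(s\mathbf e_l)$. For $|u|\le2$, Claim~\ref{cl:project} lets us set the other coordinates to zero one at a time. Hence
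\begin{equation}\label{eq:coordinate}
X_{\mathbf e_l}(u)\approx g_l\big((\inner{\mathbf e_l}{u_i})_{i\le N}\big).
\end{equation}
Accuracy gives $g_l(0)\approx0$ and $g_l(\one)\approx1$.

Let $s,s'\in[-1,1]^N$ and $l\ne1$. The profiles $s\mathbf e_1+s'\mathbf e_l$ and $(s+s')\mathbf e_1$ differ in a direction orthogonal to $\mathbf e_1+\mathbf e_l$. Claim~\ref{cl:project} and \eqref{eq:coordinate} give $g_1(s)+g_l(s')\approx g_1(s+s')$. Taking $s=0$ shows that $g_l\approx g_1$. So $g=g_1$ satisfies
\begin{equation}\label{eq:additive}
g(s+s')\approx g(s)+g(s').
\end{equation}

Apply Lemma~\ref{lem:kr} to $S\mapsto g(\one_S)-g(0)$. It gives $w\in\RR^N$ with $g(\one_S)\approx\sum_{i\in S}w_i$ for all $S$. Claim~\ref{cl:mono}(a) gives $g(\one_S)\ge g(0)-2N\eps$. So the negative entries of $w$ have total size $O(L^{-1/3})$, and $\sum_iw_i\approx1$. After deleting the negative entries and normalizing, we may assume that $w$ is a probability vector.

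Let $E=\sup_{s\in[0,1]^N}|g(s)-\inner ws|$, which is finite by accuracy. Every $s\in[0,1]^N$ satisfies $2s=\one_S+s'$ for some $S$ and some $s'\in[0,1]^N$. By \eqref{eq:additive}, $2g(s)\approx g(\one_S)+g(s')$. Therefore $2E\le E+CL^{-1/3}$. Applying \eqref{eq:additive} to $s+s^-=s^+$ extends the estimate $g(s)\approx\inner ws$ to $[-1,1]^N$. Now \eqref{eq:coordinate} gives $X(u)\approx\sum_iw_iu_i$ for $|u|\le1$. This is part 1, with $\beta=1/(21k_0)$.
\end{proof}

\subsection{Unequal Hessians}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\theta_w$ minimize $\sum_iw_iF_i$, and put $u_i=\theta_w-\nabla F_i(\theta_w)$. Then $\sum_iw_iu_i=\theta_w$. With $r=(m/H)^2/3$, we have $\norm{\theta_w}\le(H/m)r$ and $\norm{\nabla F_i(\theta_w)}\le2(H/m)^2r$. Thus $|u|\le1$. By part 1, at the profile $u$,
\begin{equation}\label{eq:start}
\EE\norm{\hat\theta-\theta_w}^2\le C\eta^{2\beta}+\sigma_{\rm out}^2 .
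\end{equation}

The matrices $Q-I$ with $m'I\preceq Q\preceq HI$ form a compact subset of the positive definite cone. This set lies in the interior of the convex hull of finitely many positive definite matrices $G_1,\dots,G_n$. It stays in that hull after we subtract a small multiple of $\sum_lG_l$. We can therefore write $Q_i-I=\sum_ls_{il}G_l$ with all $s_{il}\ge k>0$. The matrices $G_l$ and the number $k$ depend only on the fixed parameters.

Put $\psi_l(\theta)=\frac12(\theta-\theta_w)^\top G_l(\theta-\theta_w)$. Start from $u$, and at stage $l$ add $s_{il}\psi_l$ to the loss of each client $i$. After $n$ stages we reach $F$, up to additive constants. Every intermediate loss of client $i$ has Hessian between $I$ and $Q_i$, and has gradient $\nabla F_i(\theta_w)$ at $\theta_w$. Its optimum therefore lies in the unit ball, and all intermediate profiles are admissible.

By Claim~\ref{cl:mono}(a), applied to $-\psi_l$, stage $l$ increases $\EE\psi_l(\hat\theta)$ by at most $2N\eps/k$. Since $\psi_l$ is comparable to $\norm{\theta-\theta_w}^2$, each stage multiplies the bound in \eqref{eq:start} by a constant and adds $O(N\eps)$. The number of stages is constant, and $N\eps\le C\eta^{2\beta}$.
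\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:general}]
Start from the same profile $u$; the bounds that give $|u|\le1$ use only strong convexity and smoothness. Use one stage for each distinct loss $F_i$. At that stage, add
\[
F_i(\theta)-F_i(\theta_w)-\inner{\nabla F_i(\theta_w)}{\theta-\theta_w}-\tfrac12\norm{\theta-\theta_w}^2
\]
to the losses of the clients who hold $F_i$. This function is comparable to $\norm{\theta-\theta_w}^2$, because $m'>1$. The proof of Claim~\ref{cl:mono}(a) does not use that the losses are quadratic, so the preceding argument applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Put $\alpha=f/N$.

\begin{proof}[Proof of the lower bound]
It is enough to treat $d=2$. In higher dimension, restrict to losses whose dependence on the remaining coordinates is $\frac m2\sum_{l>2}\theta_l^2$. Project the output onto the first two coordinates, and add the expected value of this common term to every payment. Robustness and truthfulness are preserved.

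Take $q=(m+H)/2$ and $m'=H$. Let $\lambda=c_1\alpha^{1/\beta}$ for a small constant $c_1$. Suppose that $N\eps\le\lambda^3HR^2$ and $\delta\le\lambda^3R$. Restrict the rule to profiles of heterogeneity at most $R'=\lambda R$. Theorem~\ref{thm:main} applies with $R'$ in place of $R$ and with $\eta=3\lambda$. Let $w$ be its weight vector.

The $f$ largest weights sum to at least $\alpha$. Give these clients the optimum $R'\mathbf e_1/20$, give the others the optimum $0$, and let all Hessians be $qI$. Robustness with $x=0$ gives $\norm{\EE\hat\theta}\le\delta\le\lambda R'$. Part 1 of Theorem~\ref{thm:main} then gives
\[
\alpha/20\le\lambda+C(3\lambda)^\beta\le\big(c_1+C(3c_1)^\beta\big)\alpha .
\]
This is false for small $c_1$. The bound follows with $A=3/\beta$ and $c_0=c_1^3$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Constants now depend only on $d,m,H$. If $\alpha$ exceeds a small constant, use Example~\ref{ex:trim}. So assume that $\alpha$ is small, and put $n=N-2f$.

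\emph{The rule.} Let $T(z)$ be the coordinate-wise trimmed mean of $z_1,\dots,z_N$, and let $E(z)=T(z)-\frac1N\sum_iz_i$. Each coordinate of $T$ is continuous and piecewise linear. On each piece, its coefficients are at $\ell_1$ distance $4\alpha$ from the uniform weights. Hence $E(0)=0$ and
\begin{equation}\label{eq:trim}
\norm{E(z)-E(z')}\le4\alpha\sqrt d\,\max_i\norm{z_i-z_i'} .
\end{equation}
Let $\bar Q=\frac1N\sum_iQ_i$ and $W=\bar Q^{-1/2}$. Define
\[
G(\theta)=W^{-1}T\big(W\nabla F_1(\theta),\dots,W\nabla F_N(\theta)\big).
\]
By \eqref{eq:trim}, $G$ is the gradient of the average loss plus an $O(\alpha)$-Lipschitz map. So $G$ is Lipschitz and $(m/2)$-strongly monotone, and it has a unique zero $\hat\theta$. This is the output. For any $x$ and any set $S$ of at least $N-f$ clients,
\[
\norm{\hat\theta-x}\le\frac2m\norm{G(x)}\le C\max_{i\in S}\norm{\nabla F_i(x)}\le CH\max_{i\in S}\norm{\mu_i-x}.
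\]
Thus the rule is robust.

\emph{The payment.} Fix $i$. Let $\theta^0$, $\bar Q^0$ and $W^0$ be computed after replacing the report of client $i$ by a copy of the report of client $i+1$, with indices taken modulo $N$. In each coordinate, take the interval from the $f$th smallest to the $f$th largest entry of the vectors $W^0\nabla F_j(\theta^0)$, $j\ne i$. Let $\Pi$ be the projection onto the product of these intervals. None of these objects depends on the report of client $i$. If that client reports $F_i'$, charge it
\[
p_i=\frac{\norm y^2}{2n},\qquad\text{where }y=\Pi\big(W^0\nabla F_i'(\theta^0)\big).
\]

\emph{The gain.} All gradients at $\theta^0$ are $O(R)$, and $\norm{W-W^0}=O(1/N)$. By \eqref{eq:trim}, replacing $W$ by $W^0$ in $G(\theta^0)$ causes an error of $O(\alpha R/N)$. As a function of its $i$th input $z_i$, the trimmed mean equals $\Pi(z_i)/n$ plus a constant. It vanishes at the replacement report. Therefore
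\[
G(\theta^0)=(W^0)^{-1}\frac{y-y^0}n+O(\alpha R/N),
\]
where $y^0$ is the value of $y$ for the replacement report. In particular, $\norm{\hat\theta-\theta^0}=O(R/N)$. Since $\norm{\bar Q-\bar Q^0}=O(1/N)$ and $1/N\le\alpha$, we also have
\[
0=G(\hat\theta)=G(\theta^0)+\bar Q^0(\hat\theta-\theta^0)+O(\alpha R/N).
\]
Hence $\hat\theta-\theta^0=-W^0(y-y^0)/n+O(\alpha R/N)$. Expanding the true loss $F_i$ around $\theta^0$ gives
\[
F_i(\hat\theta)+p_i=\text{const}+\frac1{2n}\big\lVert y-W^0\nabla F_i(\theta^0)\big\rVert^2+O(\alpha R^2/N),
\]
where the constant does not depend on the report. The truthful report minimizes the squared distance over the range of $\Pi$. So the gain is $O(\alpha R^2/N)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:fedavg}}\label{app:fedavg}

The rule \eqref{eq:fedavg} is deterministic and $(\pi(H)/\pi(m),0)$-accurate. One change of report alters $\frac1N\sum_i\pi(Q_i)(\theta-\mu_i)$, evaluated at the old output, by $O(R/N)$. The output therefore moves by $O(R/N)$, which gives the upper bound.

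For the lower bound, fix $m<q<m'<H$ and a small constant $\lambda$. Suppose that $N\eps\le\lambda^3HR^2$. Apply Theorem~\ref{thm:main} with $R'=\lambda R$ in place of $R$ and with $\eta=2\lambda$. Let $S$ contain $\lfloor N/2\rfloor$ clients, and put $p=|S|/N\in[1/3,1/2]$. Give the clients in $S$ the optimum $(m/H)^2R'\mathbf e_1/60$, and give the others the optimum $0$.

When all Hessians are $qI$, FedAvg returns the plain mean. Part 1 of the theorem therefore gives $\sum_{i\in S}w_i=p+O(\lambda^\beta)$. Now use the Hessian $m'I$ on $S$ and $HI$ elsewhere. Part 2 gives
\[
\frac{p\,\pi(m')}{p\,\pi(m')+(1-p)\pi(H)}=\frac{p\,m'}{p\,m'+(1-p)H}+O(\lambda^\beta).
\]
The function $\pi(x)/x=\gamma\sum_{k=0}^{K-1}(1-\gamma x)^k$ is strictly decreasing on $(0,H]$. So the two fractions differ by a positive constant, uniformly in $p\in[1/3,1/2]$. This is a contradiction for small $\lambda$. \qed

\end{document}
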